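# Quadratic Dynamic Programming without a Contraction Theorem

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider unconstrained infinite-horizon dynamic programming on $\mathbb{R}^n$ whose one-period return is a negative semidefinite quadratic form, possibly singular. Montrucchio and Uberti described its value function, the negative semidefinite fixed points of its Bellman operator and the convergence of the iterates, using a contraction theorem for the Thompson metric. We give a short, self-contained proof of their whole theorem from two facts of linear algebra and one convexity inequality. Convergence of the iterates is proved first, and the Bellman equation is deduced from it. Their hypothesis that the iterates decrease is not needed.

**Keywords**: dynamic programming, quadratic form, Bellman operator, value iteration, convexity.

## 1 Introduction

Let $q(x,y)=(x,y)'Q(x,y)$ be a quadratic form on $\mathbb{R}^n\times\mathbb{R}^n$ with symmetric negative semidefinite matrix

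$$Q=\begin{bmatrix}A&B\\ B'&C\end{bmatrix},$$

and let $\beta>0$ be a discount factor. This note concerns the problem

$$v(x_0)=\sup_{x_1,x_2,\ldots\in\mathbb{R}^n}\ \sum_{t=0}^{\infty}\beta^t q(x_t,x_{t+1}) \tag{1}$$

and its Bellman operator

$$(Tf)(x)=\sup_{y\in\mathbb{R}^n}\,[\,q(x,y)+\beta f(y)\,]. \tag{2}$$

The series has non-positive terms, so its sum exists in $[-\infty,0]$.

For $\beta<1$, MONTRUCCHIO AND UBERTI [5, Theorem 1] proved that (1) has optimal paths and that $v$ is quadratic. They also showed that its null space singles out $v$ among the negative semidefinite fixed points of $T$, and they gave conditions under which the iterates of $T$ converge to $v$. Their proof constructs an invariant order interval and applies to it the contraction theorem of MONTRUCCHIO [4] for the Thompson metric. Quoted verification results then identify the fixed point with $v$ and supply optimal paths.

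Two things make a singular $Q$ delicate. First, $T$ may have several fixed points. Second, $T$ need not be continuous on negative semidefinite forms, so a limit of iterates is not obviously a fixed point. For example, in the coordinates of $\mathbb{R}^2$ take $q(x,y)=-(x_1-y_1)^2$ and $f_s(y)=-(y_1-sy_2)^2$. Then $Tf_s=0$ for $s\neq0$, whereas $(Tf_0)(x)=-\beta x_1^2/(1+\beta)$.

The shortest alternative that we can assemble from the literature uses a separate limit argument for each difficulty.

1. FERRANTE AND NTOGRAMATZIDIS [1, Theorem 2.1] treat singular linear-quadratic control, which includes (1) after a rescaling and a change of sign. They show that $\lim T^m0$ is a fixed point by proving that a sequence of pseudoinverses converges, and they identify it with $v$. Their Section 4 studies the null spaces of fixed points.
2. Other starting points can then be handled by the theorem of YU AND BERTSEKAS [9, Theorem 5.1]. In our signs, it gives $T^mf\to v$ whenever $\lambda v\le f\le v$ for some $\lambda\ge1$. Its proofs use either transfinite iteration or an estimate of the tail of (1) along nearly optimal paths (see also YU [8]).

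Here one inequality between finite-horizon problems, (6) below, does both jobs. It shows that all negative semidefinite forms vanishing on a certain subspace have the same limit under iteration, before any fixed point is known to exist. The limit is itself such a form, and iterating from it shows that it is fixed. No contraction theorem, pseudoinverse, continuity property of $T$ or tail estimate is used, and no result from the references is invoked.

The ingredients are not new. The convexity of $T$, the recursion for null spaces and the comparability of forms with equal null spaces all appear in [5]. Comparison with a multiple of a finite-horizon value is the idea of the bridging condition of WHITTLE [7] and HARTLEY [2], which we know through [8, 9]. Convex combinations are used to bound value iteration by LINCOLN AND RANTZER [3]. Our last step, the verification of an optimal path, is standard in negative dynamic programming (STRAUCH [6]; see also [1]). What we contribute is the shorter argument that results from proving convergence first.

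Section 2 states the theorem and two consequences. Section 3 contains the proofs.

## 2 Results

### 2.1 Notation

As in [5], $Sym_-(n)$ is the cone of symmetric negative semidefinite matrices of order $n$, and $\mathcal{N}(H)$ is the null space of $H$. For a subspace $M$, the set $Sym_-(n;M)$ consists of the $H\in Sym_-(n)$ with $\mathcal{N}(H)=M$.

We identify a symmetric matrix with its form and write $H(x)=x'Hx$. Inequalities between forms are pointwise. By polarization, pointwise convergence of forms is the same as convergence of their matrices, and hence as uniform convergence on the unit sphere.

Every $H\in Sym_-(n)$ can be written $H(x)=-|Rx|^2$ for some matrix $R$. Hence $\mathcal{N}(H)=\{x:H(x)=0\}$, and $H\le K\le0$ implies $\mathcal{N}(H)\subset\mathcal{N}(K)$.

Finally, following [5], put

$$N_0=\{x:\ (x,y)\in\mathcal{N}(Q)\text{ for some }y\in\mathbb{R}^n\},$$

$$N_{r+1}=\{x\in N_r:\ (x,y)\in\mathcal{N}(Q)\text{ for some }y\in N_r\},\qquad N_Q=\bigcap_{r\ge0}N_r .$$

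The $N_r$ are decreasing subspaces of $\mathbb{R}^n$, so $N_r=N_Q$ for all large $r$.

### 2.2 Main results

**Theorem 1** *Let $Q\in Sym_-(2n)$ and $\beta>0$. Then:*

- **i)** *problem (1) has an optimal path from every $x_0\in\mathbb{R}^n$;*
- **ii)** *$v(x)=x'H^*x$ for a matrix $H^*\in Sym_-(n)$;*
- **iii)** *$H^*$ lies in $Sym_-(n;N_Q)$ and is the unique fixed point of $T$ in that set;*
- **iv)** *every fixed point $\hat H\in Sym_-(n)$ satisfies $\hat H\le H^*$, and its null space $M$ has the property that for each $x\in M$ there is $y\in M$ with $(x,y)\in\mathcal{N}(Q)$;*
- **v)** *if $H_0\in Sym_-(n)$ and $\mathcal{N}(H_0)\supset N_Q$, then $T^mH_0\to H^*$.*

This is Theorem 1 of [5] with two hypotheses removed: $\beta<1$, and $TH_0\le H_0$ in (v). The null space condition in (v) cannot also be removed, since [5] gives a scalar example with a second fixed point.

The next theorem is not needed for the first. It shows that the same argument yields the geometric rate that a contraction would provide, as well as Theorem 2 of [5].

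**Theorem 2** *Let $Q\in Sym_-(2n)$ and $\beta>0$.*

- **a)** *There is $\theta\in(0,1)$, depending only on $Q$ and $\beta$, such that $\|T^mH_0-H^*\|=O(\theta^m)$ for every $H_0$ as in Theorem 1(v).*
- **b)** *If $N_Q\subset\mathcal{N}(A)$, then $T^mH_0\to H^*$ for every $H_0\in Sym_-(n)$, so $T$ has no other fixed point in $Sym_-(n)$. This applies whenever $Q$ remains negative semidefinite after $A$ is replaced by $\gamma A$ for some $\gamma\in(0,1)$.*

## 3 Proofs

### 3.1 Algebraic properties

**Lemma 3** *If $H\in Sym_-(n)$, then the supremum defining $(TH)(x)$ is attained for every $x$, we have $TH\in Sym_-(n)$, and*

$$\mathcal{N}(TH)=\{x:\ (x,y)\in\mathcal{N}(Q)\text{ for some }y\in\mathcal{N}(H)\}. \tag{3}$$

**Proof.** The form $q(x,y)+\beta H(y)$ is negative semidefinite, so it equals $-|Ux-Wy|^2$ for some matrices $U,W$. It is largest when $Wy$ is the orthogonal projection of $Ux$ on the range of $W$. The maximum is $-|PUx|^2$, where $P$ projects on the orthogonal complement of that range. Since $q\le0$ and $H\le0$, the maximum is zero exactly when $q(x,y)=H(y)=0$ for some $y$. ∎

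**Lemma 4** *If $H,K\in Sym_-(n)$ and $\mathcal{N}(K)\subset\mathcal{N}(H)$, then $K\le\varepsilon H$ for some $\varepsilon\in(0,1)$.*

**Proof.** Write $K(x)=-|Rx|^2$ and $H(x)=-|Sx|^2$. Since $Rx=0$ implies $Sx=0$, we have $S=LR$ for some matrix $L$. Any $\varepsilon\in(0,1)$ with $\varepsilon\|L\|^2\le1$ will do. ∎

### 3.2 Dynamic programming

By (2), $T$ is monotone. It is also convex, because $(TH)(x)$ is a supremum of affine functions of $H$. Choosing $y=0$ shows that $TH\ge A$ for all $H\in Sym_-(n)$.

Put $V_m=T^m0$. From $V_1\le0$ and monotonicity we get $0=V_0\ge V_1\ge V_2\ge\cdots\ge A$. We may therefore *define*

$$H^*=\lim_{m\to\infty}V_m\in Sym_-(n).$$

By (3), $\mathcal{N}(V_1)=N_0$. Since the spaces $\mathcal{N}(V_m)$ decrease, (3) gives $\mathcal{N}(V_{r+1})=N_r$ by induction. Also, $H^*(x)=0$ exactly when $V_m(x)=0$ for all $m$. Hence we can fix $k\ge1$ such that

$$\mathcal{N}(V_k)=N_Q=\mathcal{N}(H^*). \tag{4}$$

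### 3.3 Proofs of theorems

**Proof of Theorem 1.**

(v) By (4) and Lemma 4, $V_k\le\varepsilon H_0$ for some $\varepsilon\in(0,1)$. This is the case $m=0$ of

$$V_{m+k}\le\varepsilon\,T^mH_0+(1-\varepsilon)V_m . \tag{5}$$

Applying the monotone convex operator $T$ takes (5) from $m$ to $m+1$, so it holds for all $m$. Moreover $T^mH_0\le V_m$, because $H_0\le0$. Together these give

$$0\ \le\ V_m-T^mH_0\ \le\ \varepsilon^{-1}\,(V_m-V_{m+k}). \tag{6}$$

Since $V_m\to H^*$, the right side tends to zero, and $T^mH_0\to H^*$.

(iii) From $H^*\le V_m$ we get $TH^*\le V_{m+1}$ for all $m$, so $TH^*\le H^*$. By monotonicity,

$$T^mH^*\le TH^*\le H^*\qquad(m\ge1).$$

By (4), $H^*\in Sym_-(n;N_Q)$, so (v) applies to $H_0=H^*$ and the left side tends to $H^*$. Thus $TH^*=H^*$. Any fixed point in $Sym_-(n;N_Q)$ has constant iterates, and so equals $H^*$ by (v).

(iv) We have $\hat H=T^m\hat H\le V_m$ for all $m$, so $\hat H\le H^*$. The property of $M$ is (3) with $H=TH=\hat H$.

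(i) and (ii). Along any path from $x_0$, repeated use of $q(x,y)+\beta V_j(y)\le V_{j+1}(x)$ gives

$$\sum_{t=0}^{m-1}\beta^tq(x_t,x_{t+1})\le V_m(x_0).$$

Letting $m\to\infty$, no path earns more than $H^*(x_0)$. By Lemma 3 and $TH^*=H^*$, we can choose $x_1,x_2,\ldots$ successively so that $H^*(x_t)=q(x_t,x_{t+1})+\beta H^*(x_{t+1})$. For this path,

$$\sum_{t=0}^{m-1}\beta^tq(x_t,x_{t+1})=H^*(x_0)-\beta^mH^*(x_m)\ge H^*(x_0)$$

for every $m$. The path is therefore optimal, and $v(x_0)=H^*(x_0)$. ∎

**Proof of Theorem 2.**

(a) Apply (5) to the fixed point $H^*$, and call the corresponding constant $\delta\in(0,1)$. This gives $V_{m+k}-H^*\le(1-\delta)(V_m-H^*)$, and hence

$$0\le V_m-H^*\le(1-\delta)^{\lfloor m/k\rfloor}(-H^*).$$

By (6) and $V_{m+k}\ge H^*$, both $V_m-T^mH_0$ and $V_m-H^*$ lie between $0$ and $\varepsilon^{-1}(V_m-H^*)$. Their difference therefore satisfies, in the spectral norm,

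$$\|T^mH_0-H^*\|\le\varepsilon^{-1}(1-\delta)^{\lfloor m/k\rfloor}\|H^*\| .$$

Take $\theta=(1-\delta)^{1/k}$.

(b) Since $A\le TH_0\le0$, we have $\mathcal{N}(TH_0)\supset\mathcal{N}(A)\supset N_Q$, and Theorem 1(v) applies to $TH_0$. The condition involving $\gamma$ says that $q(x,y)\le(1-\gamma)A(x)$ for all $x,y$. As $A\le0$, it forces $A(x)=0$ whenever $q(x,y)=0$. Thus $N_Q\subset N_0\subset\mathcal{N}(A)$. ∎
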